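# Feature composition in wide sparse coding by $l_p$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider signals that combine $K$ incoherent features, each present independently with probability $s/K$. They are coded with $M\ge K$ learned atoms, and we determine what the global minimizers of the sparse coding energy learn as $M$ grows. With the $l_1$ penalty and $K(K/s)^{r-1}\ll M\ll K(K/s)^r$, almost all activation falls on equal-weight sums of exactly $r$ simultaneously present features. The cost of exact coding then drops by the factor $\sqrt r$. All these thresholds have the exact order. In contrast, an $l_p$ penalty with $p=1+\gamma/\log(K/s)$ stops the cascade at a finite $r$. The true features are recovered at every width if $\gamma>\frac12\log 2$, and this fails if $\gamma<\frac12\log2$. For binary features, one-layer ReLU sparse autoencoders have the same phases.

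## 1. Introduction

Sparse coding [14] represents each signal by a few atoms of a learned dictionary. Very wide dictionaries are now fitted to the activations of neural networks, and their atoms are read as the features of the network [4, 7]. The number of features is unknown, so the width is a free parameter. Most recovery theory, however, takes the width to be the true number of features.

A *coder* of width $M$ consists of a matrix $B=(b_1,\dots,b_M)$ with unit columns in $\mathbb R^D$, an offset $b_0\in\mathbb R^D$ and a measurable encoder $z:\mathbb R^D\to\mathbb R^M$. For a random signal $y$ built from $K$ features, its energy is

$$
\mathcal E=\frac1{2\lambda}\mathbb E\|y-b_0-Bz(y)\|^2+\mathbb E\sum_{i=1}^M\phi(z_i(y)),\qquad \phi(a)=\Big(\frac MK\Big)^{p-1}|a|^p. \tag{1}
$$

For $\lambda=0$ the first term is replaced by the constraint $y=b_0+Bz(y)$ almost surely. The usual objective has $p=1$. For $p>1$, the factor in $\phi$ only fixes the scale of $\lambda$.

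We ask at which widths the minimizers of (1) find the features, and what they find otherwise. We show that $l_1$ minimization passes through infinitely many phases, in which it learns single features, then pairs, then triples, and so on. This happens even though the features are independent. An exponent slightly above $1$ prevents it.

The main difficulty is that a competing dictionary can be very large and arbitrarily coherent, so sparse recovery theory does not apply to it. We build a dual vector from the true features and then delete the few coordinates that the competitor could exploit.

### 1.1. Background and related work

For $M=K$, the $l_1$ energy has a local minimum at or near the generating dictionary [8, 9, 10]. For square dictionaries, under further conditions, it is the only sharp local minimum [21]. Global identifiability is known for criteria that involve a volume term [12, 18]. Sulam, You and Zhu [17] observed that moderately oversized dictionaries recover better, and bounded the recovery error through a risk and a generalization gap.

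At unlimited width, Bach, Mairal and Ponce [3] noted that the $l_1$ problem degenerates to one atom per signal. They proposed mixing in an $l_2$ norm, so the idea of countering width by a more convex penalty is theirs.

Between these extremes, Till [19] argued that a sparsity penalty should favor atoms that compose several features. Anders et al. [1] found such atoms in small synthetic models, and Leask et al. [13] found them in language models. Dorrell [6] studies what optimality implies about the learned atoms. Peng, Kleinberg and Garg [15] prove uniqueness theorems for sparse dictionaries and a recovery principle for undersized ones. Plascencia [16] studies experimentally the open problem of when recovery gives way to merging as width, penalty and feature nesting vary. The theory quoted there concerns two nested features.

To our knowledge, neither the optimal energy nor the form of the global minimizers was known at intermediate widths for the standard model of many independent features.

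Dual vectors with random signs are a standard tool in sparse recovery (see, e.g., [5]). Our limiting cost $\|x\|_1/\sqrt r$ is the $r$-support norm [2] of a well-spread vector $x$.

### 1.2. Basic conventions and notation

Limits are taken along any sequence $K\to\infty$, and inequalities are asserted for large $K$. We write $a\ll b$ for $a/b\to0$, and $a_+$ for $\max(a,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. We set $\operatorname{sgn}0=0$, $0^0=1$ and $\max\emptyset=0$.

### 1.3. Setting of this paper

The features are the unit columns $a_1,\dots,a_K$ of $A\in\mathbb R^{D\times K}$, with coherence $\mu=\max_{j\ne k}|\langle a_j,a_k\rangle|$. The signal is $y=Ax$, where $x$ has independent coordinates. Each coordinate is a copy of a random variable $v$ with probability $\theta$, and is zero otherwise. The law of $v$ is fixed, with $v\neq0$ almost surely and $\mathbb Ev^2<\infty$. It need not be symmetric.

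Let $S$ be the support of $x$ and let $s=\theta K$. We assume that

$$
s\to\infty,\qquad \theta\log^3K\le1,\qquad \mu\log^2K\to0,\qquad \theta\|A\|^2\log K\to0. \tag{2}
$$

For example, $K\ge D$ uniformly random features satisfy the last two conditions with high probability when $D\gg\log^5K$ and $s\ll D/\log K$.

We fix $\lambda\ge0$ with $\mathbb P(|v|>\lambda)>0$. We also fix $\gamma\ge0$ and set

$$
p=1+\frac{\gamma}{\log(1/\theta)}.
$$

Thus $\gamma=0$ gives the $l_1$ penalty. Our results are expressed through

$$
M_r=K\theta^{-r},\qquad w_t=\frac{e^{\gamma(t-1)}}{\sqrt t},\qquad h(w)=\mathbb E\min_{a\in\mathbb R}\Big\{\frac{(v-a)^2}{2\lambda}+w|a|\Big\}. \tag{3}
$$

For $\lambda=0$ we set $h(w)=w\,\mathbb E|v|$. Note that $M_0=K$ and $M_1=K^2/s$.

### 1.4. Problems of this paper

The first problem is to find $\mathcal E^*$, the infimum of (1) over coders of width $M$. The second is to describe all *asymptotically optimal* sequences of coders, namely those with $\mathcal E\le\mathcal E^*+o(s)$. These include all global minimizers.

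A *composite of order $t$* is a vector $t^{-1/2}\sum_{j\in T}\sigma_ja_j$ with $|T|=t$ and $\sigma_j=\pm1$. We call $T$ its support. The composite is *active* if $\sigma_jx_j>0$ for all $j\in T$.

Given $\delta>0$, atom $i$ *fires as a $t$-composite* if $z_i\ne0$ and $\operatorname{sgn}(z_i)b_i$ is within distance $\delta$ of an active composite of order $t$. Define

$$
\Phi=\mathbb E\sum_i\phi(z_i),\qquad 
\Phi_{t,\delta}=\mathbb E\sum_i\phi(z_i)\,\mathbf 1\{i\text{ does not fire as a $t$-composite}\}.
$$

A sequence of coders *has order $t$* if $\Phi_{t,\delta}/\Phi\to0$ for every $\delta>0$. It *recovers $A$* if it has order $1$ and, for every $\delta>0$, all but $o(K)$ features are within distance $\delta$ of some $\pm b_i$.

### 1.5. Main theory

We begin with the phases of $l_1$ minimization.

**Theorem 1.1.** *Let $p=1$ and fix an integer $r\ge1$. Suppose that $K\le M\ll M_r$, and that $M\gg M_{r-1}$ if $r\ge2$. Then*
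$$
\mathcal E^*=s\,h(r^{-1/2})+o(s),
$$
*and every asymptotically optimal sequence has order $r$. If $r=1$, every such sequence recovers $A$.*

Neither condition on the width can be weakened, because each transition takes place at constant multiples of $M_r$.

**Theorem 1.2.** *Let $p=1$, fix $r\ge1$, and suppose that $M/M_r\to\kappa\in(0,\infty)$. Then*
$$
h((r+1)^{-1/2})<\liminf\mathcal E^*/s\le\limsup\mathcal E^*/s<h(r^{-1/2}).
$$
*No asymptotically optimal sequence has an order $t\le r$.*

Next we let the exponent exceed $1$.

**Theorem 1.3.** *Let $\gamma>0$ and fix $t\ge1$. Suppose that $M\ge K$, and that $M\gg M_{t-1}$ if $t\ge2$. Assume one of the following:*

*(a) For some fixed $r\ge t$, we have $M\ll M_r$ and $w_t<w_k$ for all $k\in\{1,\dots,r\}\setminus\{t\}$.*

*(b) We have $w_t<w_k$ for all positive integers $k\ne t$. No upper bound is placed on $M$.*

*Then $\mathcal E^*=s\,h(w_t)+o(s)$, and every asymptotically optimal sequence has order $t$. If $t=1$, every such sequence recovers $A$.*

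We have $w_{k+1}<w_k$ exactly when $k<1/(e^{2\gamma}-1)$. Unless the last number is an integer, the order learned for $M_{r-1}\ll M\ll M_r$ is therefore

$$
\min\Big\{r,\ \Big\lceil\frac1{e^{2\gamma}-1}\Big\rceil\Big\}.
$$

If $\gamma>\frac12\log2$, the features are recovered at every width $M\ge K$. If $\gamma<\frac12\log2$, pairs are learned instead when $M_1\ll M\ll M_2$. The critical exponent is thus

$$
p=1+\frac1{2\log_2(K/s)}.
$$

Finally, these phases do not require a complicated encoder.

**Theorem 1.4.** *Let $v\equiv1$ and $0<\lambda<1$. Theorems 1.1 and 1.3 remain true when all encoders are restricted to the form $z(y)=(Vy+\beta)_+$, with $V\in\mathbb R^{M\times D}$ and $\beta\in\mathbb R^M$.*

### 1.6. Structure of the paper

Sections 2–5 prove the four theorems in order. Section 6 treats finite samples and the limits of the theory. The Appendix proves two auxiliary lemmata.

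## 2. Proof of Theorem 1.1

### 2.1. Preliminaries

We allow any $\gamma\ge0$ in this section, so that it also proves Theorem 1.3(a). Note that $1/K\le\theta\to0$, that $p\to1$, and that $\theta^{p-1}=e^{-\gamma}$.

Let $\psi_w(a)=\operatorname{sgn}(a)\min(|a|/\lambda,w)$, read as $w\operatorname{sgn}(a)$ when $\lambda=0$. The minimum in (3) is attained at $\tilde v=v-\lambda\psi_w(v)$, and

$$
h(w)=\frac\lambda2\mathbb E\psi_w(v)^2+w\,\mathbb E|\tilde v|=\mathbb E\Big[v\psi_w(v)-\frac\lambda2\psi_w(v)^2\Big]. \tag{4}
$$

Since $h'(w)=\mathbb E(|v|-\lambda w)_+$ and $\mathbb P(|v|>\lambda)>0$,

$$
h(w')>h(w)\quad\text{whenever } w\le1 \text{ and } w'>w. \tag{5}
$$

If $f(0)=0$ and $f$ acts coordinatewise, separating variance and mean gives

$$
\mathbb E\|Af(x)\|^2\le s\,(1+\theta\|A\|^2)\,\mathbb Ef(v)^2. \tag{6}
$$

In particular, $\mathbb E\|y\|^2=O(s)$.

For upper bounds on $\mathcal E^*$ we may let $z$ depend on $x$. Indeed, by convexity, replacing $z$ with $\mathbb E[z\mid y]$ does not increase (1).

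### 2.2. Auxiliary lemmata

The first lemma says that an atom correlates with few features. The second codes most of a signal by groups of $t$ features.

**Lemma 2.1.** *For every unit vector $b$ and index set $T$,*
$$\sum_{j\in T}|\langle a_j,b\rangle|\le(|T|+\mu|T|^2)^{1/2}.$$
*If $\tau>0$ and $\tau^2\ge2\mu$, then at most $2/\tau^2$ indices satisfy $|\langle a_j,b\rangle|\ge\tau$.*

**Lemma 2.2.** *Fix $t\ge1$, $w>0$ and $\varepsilon\in(0,1)$, and put $\tilde x=x-\lambda\psi_w(x)$. There is a constant $C\ge1$ with the following property. For every index set $J$ with $\theta|J|\ge C$, there are at most $C|J|\theta^{1-t}$ fixed unit vectors $e_k$, and functions $\zeta_k,\eta_j$ of $x$, such that*
$$
\sum_{j\in J}\tilde x_ja_j=\sum_k\zeta_ke_k+\sum_{j\in J}\eta_ja_j
$$
*and*
$$
|\zeta_k|\le C,\qquad \mathbb E\sum_k|\zeta_k|\le(1+\varepsilon)\frac{\theta|J|\,\mathbb E|\tilde v|}{\sqrt t},\qquad \mathbb E\sum_{j\in J}|\eta_j|^p\le\varepsilon\theta|J|.
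$$

### 2.3. The upper bound

**Proposition 2.1.** *Fix $t\geq1$. Suppose that $M\ge K$, and that $M\gg M_{t-1}$ if $t\ge2$. Then there are coders with $b_0=0$ and $\mathcal E\le s\,h(w_t)+o(s)$.*

*Proof.* Take $w=w_t$. We represent $A\tilde x$ exactly. By (6), the first term of (1) is then at most $s\frac\lambda2\mathbb E\psi_w(v)^2+o(s)$.

If an atom is repeated $k$ times and its coefficient $\zeta$ is divided equally among the copies, their total penalty is

$$
\Big(\frac M{kK}\Big)^{p-1}|\zeta|^p. \tag{7}
$$

For $t=1$, repeat each feature $\lfloor M/K\rfloor$ times. The expected penalty is at most $2^{p-1}s\,\mathbb E|\tilde v|^p=s\,\mathbb E|\tilde v|+o(s)$.

For $t\ge2$, apply Lemma 2.2 to all indices. Repeat each $e_k$ exactly $\lfloor M/(2CM_{t-1})\rfloor$ times and each feature $\lfloor M/(2K)\rfloor$ times. The prefactors in (7) are at most
$$(4C\theta^{1-t})^{p-1}=e^{\gamma(t-1)}+o(1)\qquad\text{and}\qquad4^{p-1}=1+o(1),$$
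respectively. Also $|\zeta_k|^p\le C^{p-1}|\zeta_k|$. The expected penalty is thus at most $s\,w_t\mathbb E|\tilde v|+O(\varepsilon s)$.

Any remaining columns are left unused. Apply (4) and let $\varepsilon\to0$. ∎

### 2.4. A dual vector for an arbitrary dictionary

Fix $r\ge1$, $\varepsilon\in(0,1)$ and a coder of finite energy. Put

$$c_{ij}=\langle b_i,a_j\rangle,\qquad n=4(r+1),\qquad \nu=\frac{(r+6)\log K}{\varepsilon},$$

and define

$$
I_i=\{j:|c_{ij}|\ge\varepsilon/n\}\ \subseteq\ H_i=\{j:|c_{ij}|\ge1/\nu\}.
$$

Lemma 2.1 and (2) give, uniformly in $i$,

$$
|I_i|\le2n^2/\varepsilon^2=O(1),\qquad 2\theta|H_i|\le4\theta\nu^2\le\theta^{1/4}. \tag{8}
$$

Let $T_i=I_i\cap S$ if this set has at most $r$ elements, and $T_i=\emptyset$ otherwise. Put

$$
t_i=|T_i|,\qquad\rho_i=\sum_{j\in T_i}\big(\operatorname{sgn}(z_ix_j)\,c_{ij}\big)_+ .
$$

Let $x'$ be an independent copy of $x$, with support $S'$, and let $\Omega=S\cup S'$. Indices belong to $\Omega$ independently, with probability $2\theta-\theta^2$.

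**Proposition 2.2.** *Suppose that $M\ll M_r$. Let $\omega_1,\dots,\omega_K\in[0,2]$ be arbitrary functions of $\Omega$. Then*

$$
\mathcal E\ge\frac12\,\mathbb E\sum_{j\in\Omega}h(\omega_j)+\mathbb E\sum_i\Big[\phi(z_i)-|z_i|\Big(\rho_i\max_{j\in T_i}\omega_j+6\varepsilon\Big)\Big]-o(s). \tag{9}
$$

*The error term is uniform over the coder and the $\omega_j$.*

The proof occupies the next three subsections.

#### 2.4.1. Construction

The *crowded sets* of atom $i$ are the $(r+1)$-subsets of $I_i$ and the $n$-subsets of $H_i$. By (8), the expected number of them contained in $\Omega$ is at most

$$
(2\theta|I_i|)^{r+1}+(2\theta|H_i|)^n=O(\theta^{r+1}). \tag{10}
$$

Obtain $\Omega_0$ from $\Omega$ by deleting the union of all crowded sets, of all atoms, that are contained in $\Omega$. Then

$$
\mathbb E|\Omega\setminus\Omega_0|=O(M\theta^{r+1})=O(sM/M_r)=o(s). \tag{11}
$$

Define

$$
g_j=\mathbf 1\{j\in\Omega_0\}\big(\psi_{\omega_j}(x_j)-\psi_{\omega_j}(x_j')\big),\qquad\text{so that } |g_j|\le4 .
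$$

Exchanging $x_j$ and $x_j'$ preserves $\Omega$ and the joint law of $(x,x')$. It changes the sign of $g_j$ and fixes the other coordinates of $g$. Hence, for all real $\alpha_j$,

$$
\mathbb E\exp\Big(\sum_j\alpha_jg_j\Big)=\mathbb E\prod_j\cosh(\alpha_jg_j)\le\prod_j\big(1+2\theta(\cosh4\alpha_j-1)\big). \tag{12}
$$

Let $\ell_i=\sum_{j\notin H_i}c_{ij}g_j$. We have $\sum_jc_{ij}^2\le\|A\|^2$, and $\cosh4\alpha-1\le27\alpha^2$ for $|\alpha|\le1$. So (12) and (2) give
$$\mathbb Ee^{\pm\nu\ell_i}\le\exp(54\,\theta\nu^2\|A\|^2)\le K.$$
By Markov's inequality,

$$
\mathbb P(|\ell_i|>\varepsilon)\le2K^{-r-5}. \tag{13}
$$

Let $F$ be the event that $|\ell_i|>\varepsilon$ for some $i$. Since $M\le M_r\le K^{r+1}$, we have $\mathbb P(F)\le2K^{-4}$. Set

$$
W=Ag\,\mathbf 1_{F^c},\qquad u(x)=\mathbb E[W\mid x].
$$

The vector $W$ changes sign when $x$ and $x'$ are exchanged. Therefore $\mathbb Eu=0$ and $\mathbb E[W\mid x']=-u(x')$. Expanding $\mathbb E\|W-u(x)+u(x')\|^2\ge0$ gives

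$$
\mathbb E\|u\|^2\le\tfrac12\mathbb E\|W\|^2\le\tfrac12\mathbb E\|Ag\|^2=\tfrac12\mathbb E\|g\|^2. \tag{14}
$$

The last equality holds because the coordinates of $g$ have independent symmetric signs.

The residual $e=y-b_0-Bz$ satisfies $\|e\|^2/(2\lambda)\ge\langle u,e\rangle-\frac\lambda2\|u\|^2$ for $\lambda>0$, and it vanishes for $\lambda=0$. Since $\mathbb Eu=0$ and $z$ is a function of $x$, in both cases

$$
\mathcal E\ge\mathbb E\Big[\langle u,y\rangle-\frac\lambda2\|u\|^2\Big]+\mathbb E\sum_i\big[\phi(z_i)-z_i\langle W,b_i\rangle\big]. \tag{15}
$$

#### 2.4.2. The first term of (15)

The exchange symmetry gives $\mathbb Eg_jx_k=0$ for $k\ne j$, and $\mathbb Eg_jx_j=\frac12\mathbb Eg_j(x_j-x_j')$. Moreover,
$$|\mathbb E\langle Ag,y\rangle\mathbf 1_F|\le4K\big(\mathbb E\|y\|^2\,\mathbb P(F)\big)^{1/2}=o(1).$$
Together with (14), this bounds the first term of (15) from below by

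$$
\frac12\sum_j\mathbb E\Big[g_j(x_j-x_j')-\frac\lambda2g_j^2\Big]-o(1).
$$

Condition on $\Omega$ and take $j\in\Omega_0$. With probability at least $1-\theta$, one of $x_j,x_j'$ is zero and the other is a copy of $v$. In that case the bracket has mean $h(\omega_j)$, by (4). Otherwise its mean is $O(1)$. In view of (11), the first term of (15) is at least
$$\frac12\mathbb E\sum_{j\in\Omega}h(\omega_j)-o(s).$$

#### 2.4.3. The second term of (15)

We claim that

$$
z_i\langle W,b_i\rangle\le|z_i|\Big(\rho_i\max_{j\in T_i}\omega_j+2|I_i\cap S'|+5\varepsilon\Big). \tag{16}
$$

This is trivial on $F$. Off $F$, split $\operatorname{sgn}(z_i)\sum_jc_{ij}g_j$ into three parts.

- The indices outside $H_i$ contribute at most $|\ell_i|\le\varepsilon$.
- The deletion ensures $|H_i\cap\Omega_0|<n$, so the indices in $H_i\setminus I_i$ contribute at most $4\varepsilon$.
- If $|I_i\cap S|>r$, then all of $I_i\cap\Omega$ was deleted. Hence $I_i\cap S\cap\Omega_0\subseteq T_i$ in every case. Within $I_i$, the terms involving $x_j$ therefore contribute at most $\rho_i\max_{j\in T_i}\omega_j$. Those involving $x_j'$ contribute at most $2|I_i\cap S'|$.

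This proves (16). The set $S'$ is independent of $z$, and $2\mathbb E|I_i\cap S'|=2\theta|I_i|\le\varepsilon$. Substituting into (15) proves Proposition 2.2. ∎

### 2.5. Stability of the lower bound

Given $t$ and $\delta$, let $\mathcal T$ be the family of supports of those composites of order $t$ that lie within distance $\delta$ of some $\pm b_i$. Let $d_j$ be the number of sets in $\mathcal T$ that contain $j$.

**Proposition 2.3.** *Suppose that $M\ll M_r$, that $t\le r$, and that $w_t<w_k$ for all $k\in\{1,\dots,r\}\setminus\{t\}$. For every $\delta\in(0,1)$ there is $c>0$ such that every sequence of coders with $\mathcal E=O(s)$ satisfies*

$$
\mathcal E\ge s\,h(w_t)+c\,\Phi_{t,\delta}+c'\theta\sum_{j=1}^K\big(1-(2\theta)^{t-1}\big)^{d_j}-o(s), \tag{17}
$$

*where $c'=\frac12\big(h((1+c)w_t)-h(w_t)\big)$.*

*Proof.* Write $w=w_t$ and note that $w\le w_1=1$. Choose $c>0$ with

$$
1-2c\ \ge\ \max\Big\{1-\frac{\delta^2}2,\ \sqrt{1-\frac1t},\ \max_{k\le r,\,k\ne t}\frac w{w_k}\Big\}. \tag{18}
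$$

Let $U$ be the set of $j\in\Omega$ for which no $T\in\mathcal T$ satisfies $j\in T\subseteq\Omega$. Apply (9) with $\omega_j=(1+c)w$ on $U$ and $\omega_j=w$ elsewhere. The first term of (9) equals
$$s\,h(w)+c'\,\mathbb E|U|-o(s).$$
The events $\{T\setminus\{j\}\not\subseteq\Omega\}$ are decreasing, and decreasing events of a product measure are positively correlated [11]. Hence
$$\mathbb P(j\in U)\ge\theta\big(1-(2\theta)^{t-1}\big)^{d_j}.$$
This accounts for the first and third terms of (17). It remains to bound the second term of (9).

Call atom $i$ *tight* if $z_i\neq0$, $t_i=t$, and $\operatorname{sgn}(z_i)b_i$ is within distance $\delta$ of
$$a=t^{-1/2}\sum_{j\in T_i}\operatorname{sgn}(x_j)a_j.$$
A tight atom fires as a $t$-composite. It also has $T_i\in\mathcal T$, so $T_i\cap U=\emptyset$.

If $t_i\ge1$, then

$$
w\rho_ie^{-\gamma(t_i-1)}=\frac w{w_{t_i}}\cdot\frac{\rho_i}{\sqrt{t_i}},
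$$

which is at most $1+o(1)$ by Lemma 2.1. If $i$ is not tight, it is at most $1-2c+o(1)$. To see this, use (18) in each of three cases.

- If $t_i\ne t$, then $w/w_{t_i}\le1-2c$.
- If $t_i=t$ and a summand of $\rho_i$ vanishes, then $\rho_i\le\sqrt{t-1}+o(1)$.
- If $t_i=t$ and all summands are positive, then $\rho_i/\sqrt t=\langle\operatorname{sgn}(z_i)b_i,a\rangle\le1-\delta^2/2+o(1)$, because $\|a\|=1+o(1)$.

We have $(1+c)(1-2c)\le1-c$, and $\rho_i=0$ when $t_i=0$. In all cases, therefore,

$$
\rho_i\max_{j\in T_i}\omega_j\le\big(1+\varepsilon-c\,\mathbf 1\{i\text{ not tight}\}\big)e^{\gamma(t_i-1)}. \tag{19}
$$

Call $z_i$ *small* if $(M/K)|z_i|<\theta^{1+\varepsilon-t_i}$. Since $\mathbb P(t_i=k)\le(\theta|I_i|)^k$,

$$
\mathbb E\sum_i|z_i|\mathbf 1\{z_i\text{ small}\}\le K\sum_{k=0}^rO(\theta^k)\,\theta^{1+\varepsilon-k}=O(s\theta^\varepsilon)=o(s).
$$

Small coefficients satisfy $\phi(z_i)\le e^{\gamma r}|z_i|$. They thus contribute $o(s)$ both to (9) and to $\Phi_{t,\delta}$.

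Every other coefficient satisfies $\phi(z_i)\ge e^{\gamma(t_i-1-\varepsilon)}|z_i|$. For these, (19) gives

$$
\phi(z_i)-|z_i|\Big(\rho_i\max_{j\in T_i}\omega_j+6\varepsilon\Big)\ge\phi(z_i)\big(c\,\mathbf 1\{i\text{ not tight}\}-C_\gamma\varepsilon\big),
$$

where $C_\gamma$ depends only on $\gamma$. We obtain (17) with the additional error $C_\gamma\varepsilon\Phi$. Since $\Phi=O(s)$ and $c$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$. ∎

### 2.6. Conclusion of Theorem 1.1

Assume the hypotheses of Theorem 1.1, with $t=r$, or those of Theorem 1.3(a). Propositions 2.1 and 2.3 give $\mathcal E^*=s\,h(w_t)+o(s)$. By (5) we have $c'>0$. Every asymptotically optimal sequence therefore satisfies

$$
\Phi_{t,\delta}=o(s),\qquad\sum_j\big(1-(2\theta)^{t-1}\big)^{d_j}=o(K). \tag{20}
$$

We next show that $\Phi$ is of order $s$. The quantity $(\mathcal E+\Phi)/2$ is the energy of the same coder with $2\lambda$ in place of $\lambda$. Propositions 2.2 and 2.3 did not use the assumption $\mathbb P(|v|>\lambda)>0$, so they apply to this energy. Doubling $\lambda$ turns $h(w)$ into $h(2w)/2$. Thus $\mathcal E+\Phi\ge s\,h(2w_t)-o(s)$, and

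$$
\Phi\ge s\big(h(2w_t)-h(w_t)\big)-o(s).
$$

The constant is positive by (5), so the sequence has order $t$.

For $t=1$, the sum in (20) counts the features that are farther than $\delta$ from every $\pm b_i$. The sequence therefore recovers $A$. ∎

## 3. Proof of Theorem 1.2

### 3.1. The lower bound

Since $M\ll M_{r+1}$, Proposition 2.3 applies with $r+1$ in place of $r$ and with $t=r+1$. Take $\delta=1/(2\sqrt t)$.

Two composites of order $t$ with different supports are at distance at least $\sqrt{2/t}-o(1)>2\delta$. Each atom thus contributes at most one set to $\mathcal T$, and $\sum_jd_j\le tM$. By Jensen's inequality,

$$
\frac1K\sum_j\big(1-(2\theta)^r\big)^{d_j}\ge\big(1-(2\theta)^r\big)^{tM/K}\longrightarrow e^{-2^rt\kappa}>0 .
$$

The first strict inequality now follows from (17) and (5).

### 3.2. The upper bound

Take $w=r^{-1/2}$ and put
$$\Delta=\big(r^{-1/2}-(r+1)^{-1/2}\big)\mathbb E|\tilde v|>0.$$
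Let $J$ consist of $\lfloor\alpha K\rfloor$ indices, where $\alpha\in(0,1)$ is a constant chosen below.

Apply Lemma 2.2 to $J$ with $t=r+1$. Fix its accuracy so that the expected total $l_1$ cost is at most $\theta|J|(w\mathbb E|\tilde v|-\Delta/2)$. This uses at most $C\alpha M_r$ atoms besides the features, where $C$ does not depend on $\alpha$. Choose $\alpha$ with $C\alpha<\kappa/2$.

Apply the lemma to the complement of $J$ with $t=r$ and an arbitrary $\varepsilon$. These atoms and the features number $O(M_{r-1})=o(M)$, so the total width is at most $M$. By (4) and (6),

$$
\mathcal E^*\le s\big(h(w)-\alpha\Delta/2+O(\varepsilon)\big)+o(s).
$$

Letting $\varepsilon\to0$ gives the second strict inequality.

### 3.3. Exclusion of low orders

Suppose that an asymptotically optimal sequence has order $t\le r$. Apply Proposition 2.2 with $r+1$ in place of $r$ and with all $\omega_j=t^{-1/2}$. This gives

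$$
\mathcal E\ge s\,h(t^{-1/2})+\mathbb E\sum_i|z_i|\big(1-t^{-1/2}\rho_i-6\varepsilon\big)-o(s).
$$

If atom $i$ fires as a $t$-composite with support $T$, then $|c_{ij}|\le t^{-1/2}\mathbf 1\{j\in T\}+\delta+\sqrt t\,\mu$ for all $j$. Hence $\rho_i\le\sqrt t+(r+1)\delta+o(1)$.

The remaining terms have $\rho_i\le r+1$, and their expected $l_1$ mass is $\Phi_{t,\delta}=o(s)$. Letting $\varepsilon,\delta\to0$ yields
$$\mathcal E\ge s\,h(t^{-1/2})-o(s)\ge s\,h(r^{-1/2})-o(s).$$
This contradicts Section 3.2. ∎

## 4. Proof of Theorem 1.3

Part (a) was proved in Section 2.6. In part (b), there may be too many atoms for the deletion (11) or the union bound over (13). We use the strict convexity of the penalty in their place.

### 4.1. Reduction to a remainder estimate

Repeat Section 2.4 with $\Omega_0=\Omega$ and $F=\emptyset$, so that $W=Ag$. The integer $r\ge\max(t,2)$ will be chosen in terms of $\varepsilon$ and $\gamma$. Equations (8), (10) and (12)–(15) remain valid, as does Section 2.4.2.

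Let $G_i$ be the event that $|\ell_i|>\varepsilon$ or that $\Omega$ contains a crowded set of atom $i$. By (10) and (13), $\mathbb P(G_i)\le\theta^r$.

Off $G_i$ we have $|\ell_i|\le\varepsilon$, $|H_i\cap\Omega|<n$ and $I_i\cap S=T_i$, so (16) holds. Consequently, (9) holds for every $M$ after subtracting

$$
R=\mathbb E\sum_i|z_i|\,|X_i|\,\mathbf 1_{G_i},\qquad X_i=\langle Ag,b_i\rangle,
$$

from its right-hand side. We show that $R\le\varepsilon(\Phi+s)$ if $r$ is large enough.

### 4.2. Bounding the remainder

Let $L=\log(1/\theta)\le\log K$, and apply (12) with $\alpha_j=\pm Lc_{ij}$. Split its product into three parts, using Lemma 2.1 to count indices.

- The indices with $|c_{ij}|<1/\log K$ contribute at most $\exp(54\,\theta L^2\|A\|^2)\le e^L$.
- At most $2\log^2K\le2\theta^{-2/3}$ indices have $1/\log K\le|c_{ij}|<1/16$. Each of their factors is at most $1+2\theta^{3/4}$, so together they contribute at most $e^L$.
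- At most $512$ indices remain, and each of their factors is at most $e^{4L}$.

Hence $\mathbb Ee^{\pm LX_i}\le e^{2050L}$, and $\mathbb P(|X_i|>2050+a)\le2e^{-La}$ for $a>0$. Integrating the tail gives
$$(\mathbb E|X_i|^m)^{1/m}\le2050+2m/L\qquad(m\ge1).$$

The exponent conjugate to $p$ is $q=1+L/\gamma$. Taking $m=2q$, we find $\mathbb E|X_i|^{2q}\le C^{2q}$, where $C$ depends only on $\gamma$. By the Cauchy–Schwarz inequality,
$$\mathbb E|X_i|^q\mathbf 1_{G_i}\le C^q\theta^{r/2}.$$
Hölder's inequality now gives

$$
R\le\Big(\Phi\,(K/M)^{p-1}\Big)^{1/p}\,C\,\big(M\theta^{r/2}\big)^{1/q}
=C\,\Phi^{1/p}s^{1/q}\,\theta^{(r-2)/(2q)} .
$$

The width has cancelled. Since $\theta^{1/q}=e^{-\gamma/p}\le e^{-\gamma/2}$,
$$R\le Ce^{-\gamma(r-2)/4}(\Phi+s).$$
For large $r$ this is at most $\varepsilon(\Phi+s)$.

### 4.3. Conclusion of Theorem 1.3

Since $w_k\to\infty$, we can choose $c$ in (18) with the maximum taken over all $k\ne t$. Then $c$ depends on neither $r$ nor $\varepsilon$.

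The proof of Proposition 2.3 used the bound on $M$ only through (9). It therefore applies again, with the extra error $\varepsilon(\Phi+s)=O(\varepsilon s)$, and proves (17) for every width. Proposition 2.1 has no upper bound on $M$. The argument of Section 2.6 completes the proof. ∎

## 5. Proof of Theorem 1.4

Our lower bounds hold for all encoders. It therefore suffices to prove Proposition 2.1 with a ReLU encoder, for $w=w_t\le1$.

### 5.1. Preliminaries

Tropp's bound for random principal submatrices [20, Theorem 1.1], applied to $A^TA-I$ with $m=2\log K$, gives

$$
\big(\mathbb E\|A_S^TA_S-I\|^m\big)^{1/m}\le C\big(\mu m+\sqrt{\theta m}\,\|A\|+\theta\|A\|^2\big).
$$

Here $A_S$ consists of the columns indexed by $S$, and $C$ is an absolute constant. The right-hand side tends to zero by (2). Markov's inequality then gives

$$
\mathbb P(\|A_S\|>2)=O(K^{-k})\quad\text{for every fixed }k. \tag{21}
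$$

Define the affine functions
$$\hat x_j(y)=\langle a_j,y\rangle-\theta\sum_{k\ne j}\langle a_j,a_k\rangle.$$
The error $\hat x_j-x_j$ is a sum of independent centered terms bounded by $\mu$, with total variance at most $\theta\|A\|^2$.

Fix $\varepsilon\in(0,1)$. Let $G$ be the event that $\|A_S\|\le2$ and $\max_j|\hat x_j-x_j|\le\varepsilon/(2t)$. By Bernstein's inequality, (2) and (21), $\mathbb P(G^c)$ decays faster than any power of $K$.

### 5.2. The autoencoder

Let $m_0=\lceil n_0/\theta\rceil$ for a large constant $n_0$. Partition the indices into blocks with sizes between $m_0$ and $2m_0$. Put $\alpha=1-\lambda w\in(0,1)$. For each $t$-subset $T$ of a block of size $m$, define

$$
e_T=\frac{\sum_{j\in T}a_j}{\|\sum_{j\in T}a_j\|},\qquad
\zeta_T=\frac{\alpha\,\|\sum_{j\in T}a_j\|}{\theta^{t-1}\binom{m-1}{t-1}}\Big(2\sum_{j\in T}\hat x_j-2t+1\Big)_+ .
$$

There are $O(M_{t-1})$ such atoms, and exactly $K$ when $t=1$. Each $\zeta_T$ is the positive part of an affine function of $y$.

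For large $n_0$ the denominator of $\zeta_T$ is at least $1$. Thus $\zeta_T=O(1)$ on $G$, and $\zeta_T=O(K)$ always. In particular, $G^c$ contributes $o(1)$ to the expected squared error and to $\mathbb E\sum_T\zeta_T^p$.

On $G$, the last factor of $\zeta_T$ lies in $[1-\varepsilon,1+\varepsilon]$ if $T\subseteq S$, and it vanishes otherwise. Hence $\sum_T\zeta_Te_T=A\bar x$, where

$$
(1-\varepsilon)\,\alpha x_jY_j\le\bar x_j\le(1+\varepsilon)\,\alpha x_jY_j .
$$

Here $Y_j$ is the number of $(t-1)$-subsets of $S\setminus\{j\}$ in the block of $j$, divided by its mean. It is independent of $x_j$. Counting pairs of subsets by the size $l$ of their intersection gives

$$
\mathbb EY_j^2\le\sum_{l=0}^{t-1}\binom{t-1}l\Big(\frac{t-1}{\theta(m-1)}\Big)^l\le1+\varepsilon^2
$$

for large $n_0$. Since $\mathbb EY_j=1$, it follows that $\mathbb E\|\bar x-\alpha x\|^2\mathbf 1_G\le6\varepsilon^2s$.

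On $G$, the vector $\bar x-\alpha x$ is supported on $S$ and $\|A_S\|\le2$. Also $y-\alpha Ax=\lambda wy$. By (6), the first term of (1) is therefore at most $s(\lambda w^2/2+O(\varepsilon))$.

On $G$ we also have $\sum_T\zeta_T\le t^{-1}(t+\mu t^2)^{1/2}\sum_j\bar x_j$. Hence
$$\mathbb E\sum_T\zeta_T^p\le s\big(\alpha/\sqrt t+O(\varepsilon)\big).$$

Repeat all atoms equally often, as many times as the width allows. This preserves the ReLU form, and the prefactor in (7) is at most $e^{\gamma(t-1)}+o(1)$. We conclude that

$$
\mathcal E\le s\big(\lambda w^2/2+\alpha w+O(\varepsilon)\big)=s\,h(w)+O(\varepsilon s).
$$

Let $\varepsilon\to0$. ∎

## 6. Discussion

We have shown that width alone causes $l_1$ minimization to compose independent features, and we have located the exponent that prevents this. We close with an extension to finite samples and with the limits of the theory.

### 6.1. Finite samples

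Let $\lambda>0$ in Theorem 1.1, and put
$$f_B(y)=\min_z\Big\{\frac{\|y-Bz\|^2}{2\lambda}+\|z\|_1\Big\}.$$
Suppose that $\hat B$ minimizes the average of $f_B$ over $N\gg MD\log K$ independent signals. Then $\hat B$, with its optimal encoder, is asymptotically optimal in probability. The conclusions of the theorem therefore hold for it in probability.

To verify this, note that $\|x\|^2/s\to\mathbb Ev^2$ in mean. Together with (21), this gives
$$\mathbb E\|y\|^2\mathbf 1\{\|y\|^2>8s\,\mathbb Ev^2\}=o(s).$$
Since $0\le f_B(y)\le\|y\|^2/(2\lambda)$, such large signals contribute $o(s)$ to the population average, uniformly in $B$. By Markov's inequality, the same holds in probability for the empirical average.

On the other signals, both $f_B$ and the $l_1$ norm of an optimal code are $O(s)$. Moving each column of $B$ by at most $K^{-2}$ then changes $f_B$ by $o(1)$. Hoeffding's inequality over a net of $(3K^2)^{MD}$ dictionaries gives a uniform deviation of $o(s)$. Comparison with the coders of Proposition 2.1 completes the argument.

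### 6.2. The sparsity condition

Some condition like the last one in (2) is necessary. Suppose that $k=\lfloor\log_5(M/D)\rfloor$ lies between $1$ and $D$. Split the $D$ coordinates into $\lceil D/k\rceil$ blocks of size at most $k$, and take as atoms a $\frac12$-net of the unit sphere of each block.

This dictionary ignores the features, yet it codes every $y$ at $l_1$ cost at most $2\lceil D/k\rceil^{1/2}\|y\|$. Its energy is $o(s)$ once $s\log(M/D)\gg D$. For tight frames with $K\ge D^2$, for example, Theorem 1.1 thus fails when $\theta\|A\|^2\log K\to\infty$.

### 6.3. Limitations and open directions

Our theorems describe coders that are close to globally optimal. Training need not reach them (see [16]). The atoms are identified up to a vanishing error rather than exactly.

We have not determined the limiting energy inside the windows $M\asymp M_r$, or the structure of the minimizers when two values $w_t$ tie for the minimum. Fixed exponents $p\ne1$, unequal feature frequencies and dependent features also remain open, as do ReLU encoders for nonbinary features.

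## Appendix: Supplementary details

### A.1. Proof of Lemma 2.1

Let $\sigma_j=\operatorname{sgn}\langle a_j,b\rangle$. Then

$$
\sum_{j\in T}|\langle a_j,b\rangle|\le\Big\|\sum_{j\in T}\sigma_ja_j\Big\|\le(|T|+\mu|T|^2)^{1/2}.
$$

If $k$ indices have $|\langle a_j,b\rangle|\ge\tau$, this gives $\tau^2k^2\le k+\mu k^2$. Hence $k\le1/(\tau^2-\mu)\le2/\tau^2$. ∎

### A.2. Proof of Lemma 2.2

Choose a finite set $\Gamma\ni0$ of reals such that rounding toward zero onto $\Gamma$, denoted by $Q$, satisfies
$$\mathbb E(\tilde v-Q(\tilde v))^2\le\varepsilon^2/4.$$
Let $m_0=\lceil n_0/\theta\rceil$ for a large constant $n_0$. If $\theta|J|\ge2n_0$, we can partition $J$ into at most $\theta|J|/n_0$ blocks with sizes between $m_0$ and $2m_0$.

The vectors $e_k$ are the normalized sums $\sum_{j\in T}a_j$, where $T$ ranges over the $t$-subsets of the blocks. Their number is at most
$$(|J|/m_0)(2m_0)^t\le2^t(2n_0)^{t-1}|J|\theta^{1-t}.$$

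Within each block, and for each nonzero $a\in\Gamma$, arrange the indices with $Q(\tilde x_j)=a$ into disjoint groups of size $t$. Fewer than $t$ of them are left over. Give each group $T$ the coefficient $a\|\sum_{j\in T}a_j\|$, and give all other $e_k$ the coefficient zero. These coefficients are bounded. Since $|Q(\tilde x_j)|\le|\tilde x_j|$,

$$
\sum_k|\zeta_k|\le\frac{(t+\mu t^2)^{1/2}}t\sum_{j\in J}|\tilde x_j| .
$$

Taking expectations gives the stated bound on the $\zeta_k$.

Put $\eta_j=\tilde x_j-Q(\tilde x_j)\mathbf 1\{j\text{ is in a group}\}$. The required identity then holds. For large $n_0$,

$$
\mathbb E\sum_{j\in J}\eta_j^2\le\frac{\varepsilon^2}2\theta|J|+2t\,|\Gamma|\Big(\max_{a\in\Gamma}a^2\Big)\frac{\theta|J|}{n_0}\le\varepsilon^2\theta|J|.
$$

The $\eta_j$ vanish outside $S$, and $1\le p\le2$. Hölder's inequality therefore gives
$$\mathbb E\sum_{j\in J}|\eta_j|^p\le(\varepsilon^2\theta|J|)^{p/2}(\theta|J|)^{1-p/2}\le\varepsilon\theta|J|.\qquad∎$$
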